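# Optimal rates for censored extremes based on one count of non-censored observations

Claude

*Autonomous unpublished manuscript*

Under random censoring, the extreme value index is commonly estimated by dividing a complete-sample estimator by the proportion of non-censored values among the $k$ largest observations. We prove local minimax lower bounds for all estimators that use the censoring indicators only through one such proportion, where $k$ may depend on the observed times. The model consists of hazard rates within a polynomial remainder of generalized Pareto ones, with unknown scales, near a pair with proportional hazards. The bounds are attained, apart from one range of parameters with 50% censoring. Unless the indices are negative, the loss is a power of $n$ even for exact generalized Pareto laws: near index zero, the rate cannot be better than $n^{-1/6}$, whereas the full data give $n^{-1/2}$. Throughout the model, two proportions suffice for the full-data rate.

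## 1. Introduction

Let $X$ be a lifetime with distribution function (df) $F$, and let $Y$ be an independent censoring time with df $G$. We observe $n$ independent copies $(Z_i,\delta_i)$ of

$$Z=X\wedge Y,\qquad \delta=\mathbb 1_{\{X\le Y\}},$$

and want to estimate the extreme value index $\gamma_1$ of $F$. Write $\gamma_2$ for the index of $G$ and $\gamma$ for that of the df $H$ of $Z$. Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the order statistics and $\delta_{[1,n]},\dots,\delta_{[n,n]}$ their indicators.

Building on Reiss and Thomas (1997) and Beirlant *et al.* (2007), Einmahl, Fils-Villetard and Guillou (2008), henceforth EFG, studied the estimators

$$\frac{\widehat\gamma_Z}{\widehat p_k},\qquad \widehat p_k=\frac1k\sum_{j=1}^k\delta_{[n-j+1,n]},\tag{1}$$

where $\widehat\gamma_Z$ is computed from the $Z$-sample alone. They proved asymptotic normality in three cases: both indices positive (case 1), both negative with a common endpoint (case 2), and both zero with infinite endpoints (case 3). The attraction of (1) is that any numerator can be inserted, while censoring enters through a single count. For later work in this direction, see Gomes and Neves (2011), Brahimi *et al.* (2015) and Stupfler (2016).

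Other methods use the individual indicators, either through a censored likelihood (Beirlant *et al.* (2010)) or through Kaplan–Meier or Nelson–Aalen weights (Worms and Worms (2015), Bladt and Rodionov (2023), Necir *et al.* (2026)). Worms and Worms found in simulations that such weights often improve on (1). These comparisons concern particular estimators, so they do not say whether a better numerator, threshold or function of $\widehat p_k$ would close the gap. We know of no lower bound for the method itself.

Call $T$ a *one-count estimator* if

$$T=T(Z_1,\dots,Z_n,\widehat p_k),\qquad k=k(Z_1,\dots,Z_n)\in\{1,\dots,n\},\tag{2}$$

for arbitrary measurable functions $T$ and $k$. This includes (1) with every possible numerator, bias-reduced or not, and every threshold selected from the $Z$-sample. It does not include thresholds selected by inspecting the indicators. Our aim is to find the best rate of convergence within (2).

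For complete samples, optimal rates go back to Hall and Welsh (1984) and Drees (1998). Two further obstacles arise for (2). In case 2, one count cannot separate the index from the endpoint, which must therefore be located with the $Z$-sample. In case 1 and near case 3, the hazard rate of $Z$ behaves like a two-component mixture whose components nearly coincide. The exponent $1/6$ is familiar from such mixtures, and we borrow the idea of matching and comparing moments from Heinrich and Kahn (2018) and Wu and Yang (2020). Because $k$ may depend on the data, we need a single prior that defeats all thresholds. We obtain the bounds by coupling this prior with itself, in a different way for each threshold.

Section 2 contains the model, the estimators, the results and their proofs. Section 3 gives three examples.

## 2. Estimators and main results

For $\theta=(\sigma_1,\gamma_1,\sigma_2,\gamma_2)$, put $\kappa_i=\gamma_i/\sigma_i$ and

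$$W(x)=W_\theta(x)=(1+\kappa_1x)^{-1/\gamma_1}(1+\kappa_2x)^{-1/\gamma_2},$$

where a factor is read as $e^{-x/\sigma_i}$ if $\gamma_i=0$. Fix $\gamma_0\in\mathbb R$, $p_0\in(0,1)$ and a sufficiently small $\eta>0$, depending on $\gamma_0$ and $p_0$. Let $\Theta_n$ be the compact set of all $\theta$ with $\gamma_1=\gamma/p$ and $\gamma_2=\gamma/(1-p)$, where

$$|\gamma-\gamma_0|\le\frac{\eta}{\log n},\quad |p-p_0|\le\eta,\quad |p_0\sigma_1-1|\le\eta,\quad |(1-p_0)\sigma_2-1|\le\eta,$$

and where $\kappa_1=\kappa_2$ if $\gamma<0$. The common endpoint is $\tau=-1/\kappa_1$ if $\gamma<0$, and $\tau=\infty$ otherwise. The radius for $\gamma$ shrinks because the exponents of the rates depend on $\gamma$.

Fix also $A,\nu_1,\nu_2>0$ and put $\nu=\nu_1\wedge\nu_2$. The model $\mathcal P_n$ consists of the pairs $(F,G)$ on $[0,\tau)$ whose hazard rates satisfy, for some $\theta\in\Theta_n$,

$$\lambda_i(x)=\frac{1+\varepsilon_i(x)}{\sigma_i+\gamma_ix}>0,\qquad |\varepsilon_i(x)|\le A\,W_\theta(x)^{\nu_i},\qquad i=1,2.\tag{3}$$

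Every such pair is in one of the three cases of EFG. The numbers $-\nu_1$ and $-\nu_2$ play the role of second-order parameters of $F$ and $G$, measured on the scale of $H$. We also allow $\nu_1=\nu_2=\infty$, meaning $\varepsilon_1=\varepsilon_2=0$; formulas are then read as limits for $\nu_1=\nu_2\to\infty$.

All $O_{\mathbb P}$-statements below are uniform over $\mathcal P_n$. An estimator *attains* $R_n$ if its error is $O_{\mathbb P}(R_n)$. We call $R_n$ a *lower bound* for a class of estimators if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P_n}\ \mathbb P(|T-\gamma_1|>cR_n)\ge\tfrac1{10},$$

the infimum being taken over that class. For $a\in(0,\infty]$, write

$$r_a=n^{-a/(2a+1)},\qquad s_a=\frac{\log n}{2a+1},\qquad k_a=\lfloor r_a^{-2}/5\rfloor .$$

Then $nr_a^2e^{-s_a}=1$, and $r_a=e^{-as_a}$ for finite $a$. The exponent for one count is

$$\alpha=\begin{cases}
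\dfrac{\nu_1}{2\nu_1+1}, & \text{if }\gamma_0\le-\frac12,\\[3mm]
\dfrac{\nu_1(\nu-\gamma_0)}{(\nu_1-\gamma_0)(2\nu+1)}, & \text{if }-\frac12<\gamma_0<0,\\[3mm]
\dfrac{\nu}{2\nu+1}\cdot\dfrac{6\gamma_0+1}{6\gamma_0+3}, & \text{if }0\le\gamma_0<\nu/3,\\[3mm]
\dfrac{\nu_1\wedge\gamma_0}{2(\nu_1\wedge\gamma_0)+1}, & \text{if }\gamma_0\ge\nu/3 .
\end{cases}\tag{4}$$

Our one-count estimator is again of the form (1). Its numerator is a Hill estimator of shifted data:

$$\widehat\gamma^{(1)}=\frac{M_k(\widehat\kappa)}{\widehat p_k},\qquad M_k(\kappa)=\frac1k\sum_{j=1}^k\log\frac{1+\kappa Z_{n-j+1,n}}{1+\kappa Z_{n-k,n}}.\tag{5}$$

We take $k=\lfloor n^{1-\alpha/\nu_1}/5\rfloor$ if $\gamma_0<0$, and $k=\lfloor n^{2\alpha}\rfloor$ otherwise. The estimator $\widehat\kappa$ of $\kappa_1$ uses only the $Z$-sample.

- If $\gamma_0\le-\frac12$, let $\widehat\kappa=-1/\widehat\tau$ with $\widehat\tau=Z_{n,n}+n^{\gamma_0}$. The numerator is then a variant of the estimator of Falk (1995).
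- If $-\frac12<\gamma_0<0$, let $\widehat\kappa=-1/\widehat\tau$, with the Pickands-type endpoint estimator (cf. Dekkers and de Haan (1989))
$$\widehat\tau=t_0+\frac{(t_1-t_0)^2}{2t_1-t_0-t_2},\qquad t_j=Z_{n-2^{2-j}k_\nu,n}.$$
- If $0\le\gamma_0<\nu/3$, put $t=Z_{n-k_\nu,n}$. Let $\widehat\kappa$ be the value of $\kappa_1$ at a measurable minimizer, over $\Theta_n$, of
$$\sup_{t\le x\le t+1+\gamma_0t}\left|\frac{\#\{i:Z_i>x\}}{k_\nu}-\frac{W_\theta(x)}{W_\theta(t)}\right|.\tag{6}$$
- If $\gamma_0\ge\nu/3$, let $\widehat\kappa=\gamma_0$.

Our second estimator uses two counts and does not involve $\gamma_0$, $p_0$ or $\nu_2$. Let $k=k_{\nu_1}$, $u_0=Z_{n-2k,n}$, $u_1=Z_{n-k,n}$ and $N(y)=k^{-1}\#\{i:Z_i>u_0+(u_1-u_0)y\}$. Define

$$I_1(b)=\int_0^1\frac{N(y)}{1+by}\,\mathrm dy,\qquad I_2(b)=\int_1^{y^*}\frac{N(y)}{1+by}\,\mathrm dy,\qquad y^*=\frac{Z_{n,n}-u_0}{u_1-u_0},$$

for $b>-1/y^*$, and set

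$$\widehat\gamma^{(2)}=\frac{\widehat b\,I_1(\widehat b)}{2\widehat p_{2k}-\widehat p_k},\qquad\text{where }\widehat b\text{ solves}\quad\frac{I_2(b)}{I_1(b)}=\frac{\widehat p_k}{2\widehat p_{2k}-\widehat p_k}.\tag{7}$$

Either estimator is set to 0 when it is undefined. We can now state the main result.

**Theorem 1.** *In the model $\mathcal P_n$:*

(a) *$n^{-\alpha}$ is a lower bound for the one-count estimators;*

(b) *$\widehat\gamma^{(1)}$ attains $n^{-\alpha}$, provided that $p_0\ne\frac12$ or $\gamma_0\notin[0,\nu/3)$.*

**Theorem 2.** *In the model $\mathcal P_n$, $\widehat\gamma^{(2)}$ attains $r_{\nu_1}$, and $r_{\nu_1}$ is a lower bound for all estimators based on $(Z_i,\delta_i)$, $1\le i\le n$.*

The rate in Theorem 2 is the one to be expected from the complete-sample theory. The point is that two counts are enough for it.

In the range left out of Theorem 1(b), a non-random $k$, as used by EFG, does strictly worse than $n^{-\alpha}$. We do not determine the exact rate for data-dependent $k$ in that range.

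**Theorem 3.** *Let $p_0=\frac12$ and $\gamma_0\ge0$. Put $R_n=r_{\nu_1\wedge\gamma_0}$ if $\gamma_0>0$, and $R_n=1/\log n$ if $\gamma_0=0$. In the model $\mathcal P_n$, $R_n$ is a lower bound for the one-count estimators with non-random $k$, and one of them attains it.*

The function $a\mapsto(a-\gamma_0)/(2a+1)$ is strictly increasing for $\gamma_0>-\frac12$. Hence $\alpha\le\nu_1/(2\nu_1+1)$ in all four lines of (4), and inspecting the cases of equality gives the following.

**Corollary 1.** *In the model $\mathcal P_n$, some one-count estimator attains the full-data rate $r_{\nu_1}$ if and only if*

$$\gamma_0\le-\tfrac12,\qquad\text{or}\qquad -\tfrac12<\gamma_0<0\ \text{ and }\ \nu_1\le\nu_2,\qquad\text{or}\qquad\gamma_0\ge\nu_1 .$$

*Otherwise, every one-count estimator loses a power of $n$.*

It matters here that $\kappa_1$ is unknown. In case 1, this means that we do not know the origin from which the tail of $F$ looks most like a power law. If $\kappa_1$ were known, $M_k(\kappa_1)/\widehat p_k$ with $k=k_{\nu_1}$ would attain $r_{\nu_1}$, by Lemma 1 below.

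We turn to the proofs. Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\overline H=1-H$. Given the $Z$-sample, the $\delta_i$ are independent Bernoulli variables with means $p(Z_i)$, where $p(z)=\lambda_1(z)/(\lambda_1(z)+\lambda_2(z))$. This representation is also the starting point of EFG.

Integrating (3) gives

$$\left|\log\frac{\overline H(x)}{\overline H(t)}-\log\frac{W(x)}{W(t)}\right|\le\frac A\nu W(t)^\nu,\qquad 0\le t\le x<\tau.\tag{8}$$

In particular, $\overline H\asymp W$. Thus $W(Z_{n-k,n})$ and $W(Z_{n,n})$ have the exact orders $k/n$ and $1/n$ in probability. Next, $\kappa_i=\gamma(1+O(\eta))$, $(1+\kappa_1x)/(1+\kappa_2x)=1+O(\eta)$ and $W^{-\gamma}=(1+\kappa_1x)^p(1+\kappa_2x)^{1-p}$. Therefore

$$\frac{\mathrm dx}{\sigma_1+\gamma_1x}=-(p_0+O(\eta))\frac{\mathrm dW}{W},\qquad 1+\kappa_1x\asymp W(x)^{-\gamma}.\tag{9}$$

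With probability tending to one, $W(Z_{n,n})\ge n^{-2}$, and then $W^{-\gamma}\asymp W^{-\gamma_0}$ on $[0,Z_{n,n}]$.

**Lemma 1.** *Let $k\to\infty$ and $k\le n/2$, with $k/n\to0$ if $\nu<\infty$. Then $\widehat p_k=p_0+O(\eta)+o_{\mathbb P}(1)$ and*

$$E_k:=\frac1k\sum_{j=1}^k\int_{Z_{n-k,n}}^{Z_{n-j+1,n}}\frac{\mathrm dx}{\sigma_1+\gamma_1x}=\widehat p_k+O_{\mathbb P}\big(k^{-1/2}+(k/n)^{\nu_1}\big).$$

**Proof.** Given $Z_{n-k,n}=t$, the $k$ pairs above $t$, in random order, are i.i.d. with the law of $(Z,\delta)$ given $Z>t$. The first claim follows from (3), (9) and Chebyshev's inequality. Under the same conditional law, the compensated indicator $\delta-\int_t^Z\lambda_1$ has mean 0 and variance $\mathbb P(\delta=1\mid Z>t)\le1$. Consequently,

$$\widehat p_k=E_k\big(1+O(W(t)^{\nu_1})\big)+O_{\mathbb P}(k^{-1/2}),$$

which gives the second claim. $\square$

**Lemma 2.** *Let $\gamma_0\ge0$ and $p_0\neq\frac12$. Let $f(y)=\sum_{i=1}^2v_i/(1+b_iy)$, with $(v_1,b_1,v_2,b_2)$ in a sufficiently small compact neighbourhood of $(p_0,\gamma_0,1-p_0,\gamma_0)$, and let $\tilde f$ be another such function. If $\sup_{0\le y\le1}|\int_0^y(f-\tilde f)|\le r\le1$, then $|b_1-\tilde b_1|\le Cr^{1/3}$.*

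**Proof.** Write $f-\tilde f=P/Q$, where $Q$ is the product of the four denominators and $\deg P\le3$. For each $Q$, the expression $\sup_y|\int_0^yP/Q|$ is a norm in $P$, and it is jointly continuous in $(P,Q)$. By compactness, the coefficients of $P$ are $O(r)$. Expanding $P/Q$ at 0, we obtain

$$\sum_iv_ib_i^j-\sum_i\tilde v_i\tilde b_i^j=O(r),\qquad j=0,1,2,3.$$

Consider the distribution with mass $q=v_1/(v_1+v_2)$ at $b_1$ and $1-q$ at $b_2$. Its mean $m$, variance $V$ and third central moment $S$ differ by $O(r)$ from their counterparts for $\tilde f$. With $D=b_1-b_2$ and $B=(1-2q)D$, we have

$$V=q(1-q)D^2,\qquad S=BV,\qquad D^2=B^2+4V,\qquad b_1=m+\tfrac12(B+D).$$

Let $K$ be a large constant. If $|D|\le Kr^{1/3}$, comparison of the variances gives $\tilde D=O(r^{1/3})$, and the claim follows.

Otherwise $\tilde V\asymp V$, and $S$ and $\tilde S$ have the same sign. Since $q$ and $\tilde q$ lie on the same side of $\frac12$, $D$ and $\tilde D$ have the same sign and order. Then $B-\tilde B=S/V-\tilde S/\tilde V=O(r/D^2)$, and hence $D-\tilde D=(D^2-\tilde D^2)/(D+\tilde D)=O(r/D^2)$. Finally, $r/D^2\le r^{1/3}$. $\square$

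**Proof of Theorem 1(b).** Put

$$\Delta=\begin{cases}n^{\gamma_0},&\text{if }\gamma_0\le-\frac12,\\ r_\nu e^{\gamma_0s_\nu},&\text{if }-\frac12<\gamma_0<0,\\ 1\wedge\big(r_\nu^{1/3}e^{\gamma_0s_\nu}\big),&\text{if }\gamma_0\ge0.\end{cases}$$

Direct computation from (4) gives

$$\begin{aligned}\Delta&=n^{-\alpha(1-\gamma_0/\nu_1)}&&\text{if }-\tfrac12<\gamma_0<0,\\ n^{-\alpha}&=r_{\nu_1}\vee(\Delta n^{-\gamma_0})^{1/(2\gamma_0+1)}&&\text{if }\gamma_0\ge0.\end{aligned}\tag{10}$$

We first show that

$$\widehat\kappa-\kappa_1=O_{\mathbb P}(\Delta),\qquad\sup_{0\le x\le Z_{n,n}}\left|\log\frac{1+\widehat\kappa x}{1+\kappa_1x}\right|=O_{\mathbb P}(1).\tag{11}$$

For $\gamma_0<0$, (9) shows that $\tau-Z_{n,n}$ has the exact order $n^{\gamma_0}$ in probability. This proves (11) for $\gamma_0\le-\frac12$.

For $-\frac12<\gamma_0<0$, we have $\overline H(t_{j+1})/\overline H(t_j)=\frac12+O_{\mathbb P}(r_\nu)$. By (8),

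$$\frac{\tau-t_{j+1}}{\tau-t_j}=2^\gamma+O_{\mathbb P}(r_\nu),\qquad j=0,1.$$

Substitution gives $\widehat\tau-\tau=(\tau-t_0)O_{\mathbb P}(r_\nu)=O_{\mathbb P}(\Delta)$. Since $\Delta=o(n^{\gamma_0})$ in this range, (11) follows.

For $\gamma_0\ge0$, with probability tending to one,

$$\frac{1+\kappa_ix}{1+\gamma_0x}=1+O(\eta)\qquad\text{for all }\theta\in\Theta_n\text{ and }0\le x\le Z_{n,n}.$$

This is immediate for $\gamma_0>0$. For $\gamma_0=0$, it holds on $[0,2\log n]$, and this in turn gives $n\overline H(2\log n)\to0$. The second part of (11) follows, and so does the first when $\gamma_0\ge\nu/3$, where $\Delta=1$.

Let $0\le\gamma_0<\nu/3$. By (8) and the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $t$, the criterion (6) is $O_{\mathbb P}(r_\nu)$ at the true parameter, and hence at the minimizer. For every $\theta\in\Theta_n$,

$$-\log\frac{W_\theta(t+(1+\gamma_0t)y)}{W_\theta(t)}=\int_0^y\sum_{i=1}^2\frac{v_i\,\mathrm du}{1+b_iu},\qquad v_i=\frac{1+\gamma_0t}{\sigma_i+\gamma_it},\quad b_i=\gamma_iv_i,$$

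and these parameters lie within $O(\eta)$ of $(p_0,\gamma_0,1-p_0,\gamma_0)$. By Lemma 2, the values of $b_1$ at the minimizer and at the true parameter differ by

$$\frac{(\widehat\kappa-\kappa_1)(1+\gamma_0t)}{(1+\widehat\kappa t)(1+\kappa_1t)}=O_{\mathbb P}(r_\nu^{1/3}).$$

As $1+\gamma_0t=O_{\mathbb P}(e^{\gamma_0s_\nu})$, the proof of (11) is complete.

Now let $t=Z_{n-k,n}$ and, for real $a$, put

$$J(a)=\frac1k\sum_{j=1}^k\int_{W(Z_{n-j+1,n})}^{W(t)}u^{a-1}\,\mathrm du .$$

Its conditional mean given $t$ is at most $C\int_0^{W(t)}u^a\,\mathrm du/W(t)$. Hence $J(a)=O_{\mathbb P}((k/n)^a)$ for $a>-1$. By (9) and (11),

$$M_k(\widehat\kappa)-M_k(\kappa_1)=\frac{\widehat\kappa-\kappa_1}k\sum_{j=1}^k\int_t^{Z_{n-j+1,n}}\frac{\mathrm dx}{(1+\widehat\kappa x)(1+\kappa_1x)}=O_{\mathbb P}(\Delta)\,J(\gamma_0).$$

If $\gamma_0\le-\frac12$, then $(nu)^{\gamma_0}\le O_{\mathbb P}(1)(nu)^{-1/2}$ for $u\ge W(Z_{n,n})$. The right-hand side is then $O_{\mathbb P}(n^{-1/2})J(-\frac12)=O_{\mathbb P}(k^{-1/2})$. Since $M_k(\kappa_1)=\gamma_1E_k$, Lemma 1 yields, for every $\gamma_0$,

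$$\widehat\gamma^{(1)}-\gamma_1=O_{\mathbb P}\Big(k^{-1/2}+(k/n)^{\nu_1}+\Delta(k/n)^{\gamma_0}\mathbb 1_{\{\gamma_0>-1/2\}}\Big).\tag{12}$$

By (10) and $\alpha\le\nu_1/(2\nu_1+1)$, each term is $O(n^{-\alpha})$ for our choice of $k$. $\square$

For the lower bounds, we use the time scale $s=\gamma_0^{-1}\log(1+\gamma_0x)$, with $s=x$ if $\gamma_0=0$. The hazard rates on this scale are $\ell_i=(1+\gamma_0x)\lambda_i$. Put $\bar s=\log(n\log n)$. We call a law of $Z$ a *reference law* if its survival function on this scale lies between $\frac12e^{-s}$ and $2e^{-s}$ on $[0,\bar s]$.

If a reference law has hazard rate $\ell$ and another law has hazard rate $\tilde\ell$, the total variation distance between their $n$-samples is at most

$$o(1)+\left(n\int_0^{\bar s}\frac{(\ell-\tilde\ell)^2}{\tilde\ell}\,e^{-s}\,\mathrm ds\right)^{1/2}.\tag{13}$$

Indeed, under the reference law no observation exceeds $\bar s$, with probability tending to one. For one observation stopped at $\bar s$, the Kullback–Leibler divergence is the integral of $\ell\log(\ell/\tilde\ell)-\ell+\tilde\ell\le(\ell-\tilde\ell)^2/\tilde\ell$ against the reference survival function. Pinsker's inequality gives (13). When the indicators are observed too, the same bound holds with the integrand summed over the two hazard rates.

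From now on, $\beta>0$ is a small constant that is chosen last. Constants in $O$-terms do not depend on it.

**Proof of Theorem 2.** Let $\psi=\log(I_2/I_1)$. Let $\mathbb E_1$ and $\mathbb E_2$ denote averages with weights proportional to $N(y)/(1+by)$ on $[0,1]$ and $[1,y^*]$, respectively. Since $y/(1+by)$ increases in $y$,

$$-\psi'(b)=\mathbb E_2\frac y{1+by}-\mathbb E_1\frac y{1+by}\ge\mathbb E_1\frac{1-y}{(1+b)(1+by)}.$$

As $1\le N\le2$ on $[0,1]$, the right-hand side is bounded away from zero on compact subsets of $(-1,\infty)$. Moreover, $\psi$ decreases from $\infty$ to $-\infty$ on its domain. So the equation in (7) has a unique solution whenever its right-hand side lies in $(0,\infty)$.

Put $v=(u_1-u_0)/(\sigma_1+\gamma_1u_0)$ and $b=\gamma_1v$. By (9), $1+b=(1+\kappa_1u_1)/(1+\kappa_1u_0)\asymp1$ with probability tending to one. Lemma 1 gives

$$vI_2(b)=E_k=\widehat p_k+O_{\mathbb P}(r_{\nu_1}),\qquad vI_1(b)=2E_{2k}-E_k=2\widehat p_{2k}-\widehat p_k+O_{\mathbb P}(r_{\nu_1}),$$

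and both quantities stay away from zero. Hence $\psi(\widehat b)-\psi(b)$, and therefore $\widehat b-b$, is $O_{\mathbb P}(r_{\nu_1})$. Since $bI_1(b)$ is uniformly Lipschitz on compact subsets of $(-1,\infty)$ and $\gamma_1=b/v$, the upper bound follows.

For the lower bound, let $h=\beta r_{\nu_1}$ and $s_0=s_{\nu_1}$. If $\gamma_0\ne0$, compare $(\ell_1,\ell_2)=(p_0,1-p_0)$ with the pair in which $\ell_1$ is multiplied by $1+h$ on $(s_0,\infty)$. If $\gamma_0=0$, compare

$$(\ell_1,\ell_2)=\frac{(p_0,\,1-p_0)}{1+Kh(s-s_0)}$$

with the pair in which $K$ is replaced by $K+1$ in $\ell_1$ on $(s_0,\infty)$. Here $K$ is a constant, large enough that the second pair has $|p-p_0|\le\eta$.

In both constructions, the first pair is exactly generalized Pareto. The second has $\varepsilon_2=0$, $\varepsilon_1=0$ on $(s_0,\infty)$, and

$$|\varepsilon_1|\le Ch(1+s_0-s)\le C\beta e^{-\nu_1s},\qquad W\ge\tfrac12e^{-s},\qquad\text{for }0\le s<s_0.$$

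So both pairs belong to $\mathcal P_n$. Their indices $\gamma_1$ differ by at least $ch$. By (13), the laws of the full data are at distance $O(\beta)+o(1)\le\frac12$. Every estimator therefore errs by more than $ch/3$, with probability at least $\frac14$, under one of them. $\square$

The next lemma deals with data-dependent thresholds. For a pair $P=(F,G)$, a sample $z$ and an integer $k$, let

$$\mu_P=\sum_{j=1}^kp_P(z_{n-j+1,n})$$

be the conditional mean of the count $k\widehat p_k$.

**Lemma 3.** *There is a $\zeta>0$, depending only on $p_0$, with the following property. Let $T$ be of the form (2), $\Pi$ a prior on $\mathcal P_n$, $Q$ a probability measure on $\mathbb R^n$ and $\mathcal A$ a set with $Q(\mathcal A)\ge\frac9{10}$. Suppose that:*

(i) *for every $P$ in the prior, the law of the $Z$-sample is within $\frac1{20}$ of $Q$ in total variation;*

(ii) *$|p_P(z_i)-p_0|\le\zeta$ for all such $P$, all $z\in\mathcal A$ and all $i$;*

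(iii) *for every $z\in\mathcal A$ and $k=k(z)$, there is a coupling $(P,P')$ of $\Pi$ with itself under which, with probability at least $\frac12$,*

$$|\gamma_1(P)-\gamma_1(P')|>2d\qquad\text{and}\qquad|\mu_P-\mu_{P'}|\le\zeta\sqrt k .$$

*Then $\sup_{\mathcal P_n}\mathbb P(|T-\gamma_1|>d)\ge\frac1{10}$.*

**Proof.** A sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$ is within $C/\sigma$, in total variation, of a $\mathcal N(\mu,\sigma^2)$ variable rounded to the nearest integer. Here $C$ is absolute; see Chen *et al.* (2011), Theorem 7.1.

For a pair as in (iii), the two normal laws have means $O(\zeta)$ standard deviations apart and variance ratio $1+O(\zeta)$. The conditional laws of the count are therefore at distance $O(k^{-1/2}+\zeta)$. Coupling the summands one by one also bounds this distance by $2k\zeta$. For small $\zeta$, it is thus at most $\frac1{10}$, whatever $k$ is.

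It follows that the conditional probabilities, given $z$, of an error larger than $d$ under $P$ and $P'$ add up to at least $\frac9{10}$. Their $\Pi$-average is hence at least $\frac9{40}$ on $\mathcal A$, and its $Q$-integral is at least $\frac15$. Replacing $Q$ by the actual laws costs at most $\frac1{20}$. $\square$

Our priors will be uniform on $\{0,1\}\times I$, with $I$ an interval. We will often verify (iii) by the following *matching coupling*. Suppose that the two conditional means $\mu_0,\mu_1:I\to\mathbb R$ are continuously differentiable and that, for some $B\ne0$,

$$0.9\le\mu_\iota'/B\le1.1\ \text{ on }I,\qquad|\mu_1-\mu_0|\le0.1\,|B||I|\ \text{ at the left end of }I.\tag{14}$$

The ranges of $\mu_0$ and $\mu_1$ then overlap in an interval of length at least $0.8|B||I|$. On it, both images of the uniform law have density at least $1/(1.1|B||I|)$. So there are uniform variables $U_0,U_1$ with $\mu_0(U_0)=\mu_1(U_1)$ with probability at least $\frac12$. With an independent fair $\iota\in\{0,1\}$, we take $P=(\iota,U_\iota)$ and $P'=(1-\iota,U_{1-\iota})$.

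**Proof of Theorem 1(a).** Let $S_1\ge\dots\ge S_n$ be the observations on the $s$-scale, and let

$$\mathcal A=\Big\{\frac j{C_0n}\le e^{-S_j}\le\frac{C_0j}n\ \text{ for }1\le j\le n\Big\}.$$

We will take for $Q$ the law of a sample from a reference law. For uniform order statistics, $\max_j|\log(nU_{j,n}/j)|=O_{\mathbb P}(1)$; see Shorack and Wellner (1986), Chapter 10. Hence $Q(\mathcal A)\ge\frac9{10}$ for a suitable absolute constant $C_0\ge1$. On $\mathcal A$, we have $S_1\le\bar s$.

*Negative $\gamma_0$.* By Theorem 2, only the case $g:=-\gamma_0\in(0,\frac12)$ with $\nu=\nu_2<\nu_1$ needs proof. Put $r=r_\nu$, $s_0=s_\nu$, $R=n^{-\alpha}$ and $s_*=s_0(\nu+g)/(\nu_1+g)<s_0$. Then

$$R=e^{-\nu_1s_*}=\Delta e^{gs_*},\qquad r=\Delta e^{gs_0},\qquad\Delta=o(R),\qquad R=o(r).$$

Let $h=\beta^2R$. For $(\iota,\xi)\in\{0,1\}\times[0,1]$, take

$$\kappa_1=\kappa_2=\gamma_0+\xi\beta\Delta,\qquad w_1=p_0(1+\iota h),\qquad w_2=1-w_1,\qquad\sigma_i=1/w_i .$$

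This parameter lies in $\Theta_n$. Its generalized Pareto hazard rates on the $s$-scale are $w_i/(1+\xi\omega(s))$, where $\omega(s)=\beta\Delta(e^{gs}-1)/g$. Define the remainders by

$$\varepsilon_1=-\frac{\iota h}{1+\iota h}\mathbb 1_{\{s\le s_*\}},\qquad w_2\varepsilon_2=\xi\omega(s)\mathbb 1_{\{s\le s_0\}}-w_1\varepsilon_1 .$$

Both vanish from $s_0$ up to the endpoint. We have $|\varepsilon_1|\le\beta^2e^{-\nu_1s}$, $|\varepsilon_2|\le C\beta e^{-\nu s}$ and $W\ge e^{-s}$, so the pairs belong to $\mathcal P_n$. Since $\Delta=o(R)$, two pairs with different $\iota$ have indices $\gamma_1$ at least $ch$ apart.

The hazard rate of $Z$ equals 1 up to $s_0$ and $1/(1+\xi\omega)$ afterwards. Because $g<\frac12$, we have $\omega(\bar s)\to0$ and

$$n\int_{s_0}^{\bar s}\omega^2e^{-s}\,\mathrm ds\le C\beta^2nr^2e^{-s_0}=C\beta^2 .$$

By (13), condition (i) holds with the standard exponential reference law. Condition (ii) holds because

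$$p_{\iota,\xi}(s)=p_0\,\frac{1+\iota h\mathbb 1_{\{s>s_*\}}}{1+\xi\omega(s)\mathbb 1_{\{s\le s_0\}}}=p_0+o(1).$$

We now check (iii). If $k\le4C_0r^{-2}$, keep $\xi$ and switch $\iota$. The conditional means then differ by at most $hk=o(\sqrt k)$.

If $k>4C_0r^{-2}$, put $m=k\wedge\lceil ne^{-s_*}\rceil$, which is at least $4C_0r^{-2}$. On $\mathcal A$, we have $s_*-\log(2C_0)\le S_j\le s_0$ for $m/2\le j\le m$. Hence $\mu_\iota'(\xi)=B(1+o(1))$, uniformly, where

$$-B=p_0\sum_{j\le k}\omega(S_j)\mathbb 1_{\{S_j\le s_0\}}\ge c\beta Rm .$$

On the other hand,

$$\mu_1(0)-\mu_0(0)=p_0h\,\#\{j\le k:S_j>s_*\}\le C_0\beta^2Rm .$$

For small $\beta$, (14) holds and the matching coupling gives (iii). Lemma 3 shows that $R$ is a lower bound.

*Non-negative $\gamma_0$.* By (10) and Theorem 2, it suffices to prove the lower bound $R=(\Delta n^{-\gamma_0})^{1/(2\gamma_0+1)}$. Put $\nu'=\nu\vee3\gamma_0$, $r=r_{\nu'}$ and $s_0=s_{\nu'}$, so that $\Delta=r^{1/3}e^{\gamma_0s_0}$. Let

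$$\omega(s)=\begin{cases}\beta\Delta e^{-\gamma_0s},&\text{if }\gamma_0>0,\\ \beta\Delta(s-s_0),&\text{if }\gamma_0=0.\end{cases}$$

Then $\omega^3$ equals $\beta^3re^{-3\gamma_0(s-s_0)}$ or $\beta^3r(s-s_0)^3$, respectively. It follows that $|\omega|\le\beta$ on $[0,\bar s]$, that $\int_0^{\bar s}|\omega|\le C\beta$, and that

$$|\omega(s)|^3\le C\beta^3e^{-\nu s}\quad(0\le s<s_0),\qquad n\int_{s_0}^{\bar s}\omega^6e^{-s}\,\mathrm ds\le C\beta^6.\tag{15}$$

We choose a large constant $K$, then a small constant $L$, and then $\beta$. For $(\iota,q)\in\{0,1\}\times[p_0,p_0+L]$, put $q_1=q$, $q_2=1-q$ and

$$c_1=K+(-1)^\iota\sqrt{q_2/q_1},\qquad c_2=K-(-1)^\iota\sqrt{q_1/q_2},\qquad\ell_i^0(s)=\frac{q_i}{1+c_i\omega(s)}.$$

The $\ell_i^0$ are generalized Pareto hazard rates, with

$$(\sigma_i,\gamma_i)=\begin{cases}(1+c_i\beta\Delta,\ \gamma_0)/q_i,&\text{if }\gamma_0>0,\\(1-c_i\beta\Delta s_0,\ c_i\beta\Delta)/q_i,&\text{if }\gamma_0=0.\end{cases}$$

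In the first line, $\gamma=\gamma_0$ and $p=q$. In the second, $0<\gamma=O(\Delta)$ and $p=q+O(1/K)$. So these parameters lie in $\Theta_n$.

The sums $\sum_iq_ic_i^j$ for $j=0,1,2$ equal $1$, $K$ and $K^2+1$, whatever $(\iota,q)$ is. Let $\ell^*$ be the sum $\ell_1^0+\ell_2^0$ for $(\iota,q)=(0,p_0)$. It defines a reference law. Expansion in $\omega$ shows that $\ell^*-\ell_1^0-\ell_2^0$ and its derivative in $q$ are $O(|\omega|^3)$ on $[0,\bar s]$.

Fix an $i$ with $\nu_i=\nu$, add $(\ell^*-\ell_1^0-\ell_2^0)\mathbb 1_{\{s<s_0\}}$ to $\ell_i^0$, and leave the other hazard rate unchanged. By the first part of (15), and because $W\ge\frac12e^{-s}$ on $[0,s_0]$, the resulting pair is in $\mathcal P_n$. The hazard rate of $Z$ equals $\ell^*$ below $s_0$ and $\ell^*+O(|\omega|^3)$ on $[s_0,\bar s]$. Condition (i) therefore follows from (13) and the second part of (15).

On $[0,\bar s]$, we have

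$$p_{\iota,q}(s)=q-(-1)^\iota\sqrt{q(1-q)}\,\omega(s)+O(\omega(s)^2),\qquad\frac{\partial p_{\iota,q}(s)}{\partial q}=1+O(\beta).\tag{16}$$

This gives (ii). As $\beta$ is small compared with $L$, it also gives (14) with $B=k$, for every $k$.

If $\gamma_0=0$, use the matching coupling. For any $q$ and $q'$,

$$\gamma_1(0,q)-\gamma_1(1,q')\ge\beta\Delta(c-CKL),$$

with $c$ and $C$ depending only on $p_0$. For small $L$, this is a positive multiple of $\Delta=R$, so (iii) holds.

If $\gamma_0>0$, then $\gamma_1=\gamma_0/q$, and we must separate the values of $q$. For $k\le R^{-2}$, keep $\iota$ and shift $q$ by $\beta R$, cyclically in $[p_0,p_0+L]$. With probability tending to one, the shift does not wrap around, and then the means differ by at most $2\beta Rk\le\zeta\sqrt k$.

For $k>R^{-2}$, use the matching coupling. On $\mathcal A$,

$$\overline\omega:=\frac1k\sum_{j\le k}\omega(S_j)\ge c\beta\Delta(k/n)^{\gamma_0}\ge c\beta R .$$

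Since $0<\omega\le\beta$, (16) shows that $\mu_0(q)=\mu_1(q')$ implies

$$q-q'=\Big(\sqrt{q(1-q)}+\sqrt{q'(1-q')}+O(\beta)\Big)\overline\omega\ge c\beta R .$$

Thus (iii) holds for all $k$, with $d$ a fixed multiple of $R$, and Lemma 3 completes the proof. $\square$

**Proof of Theorem 3.** For $\gamma_0=0$, the estimator 0 attains $1/\log n$. For $\gamma_0>0$, use (5) with $\widehat\kappa=\gamma_0$ and $k=k_{\nu_1\wedge\gamma_0}$. Then (11), and hence (12), holds with $\Delta=1$, which gives the upper bound.

For the lower bound, let $k$ be given. Put $\gamma=\gamma_0$ if $\gamma_0>0$, and $\gamma=\eta/\log n$ otherwise. For $q\in[\frac12,\frac12+\beta]$, consider

$$\lambda_1(x)=\frac q{1+\beta+\gamma x},\qquad\lambda_2(x)=\frac{1-q}{1+\gamma x}.$$

Both $P=(F,G)$ and the interchanged pair $P'=(G,F)$ belong to $\mathcal P_n$. They have the same $H$, and $\mu_{P'}=k-\mu_P$. By (9),

$$q-p_P(x)=\frac{q(1-q)\beta}{1+(1-q)\beta+\gamma x}\asymp\beta\overline H(x)^\gamma .$$

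Thus $p_P<\frac12$ everywhere when $q=\frac12$, and $p_P>\frac12$ everywhere when $q=\frac12+\beta$. By continuity, we can choose $q$ such that $\mathbb E\mu_P=k/2$. Markov's inequality gives $\mathbb P(U_{j,n}\ge j/(2n))\ge\frac12$, so

$$q-\tfrac12\ge\frac{c\beta}k\sum_{j\le k}\mathbb EU_{j,n}^\gamma\ge c\beta(k/n)^\gamma .$$

Consequently, $|\gamma_1(P)-\gamma_1(P')|\ge c\beta\gamma(k/n)^\gamma$.

As a function of $-\log\overline H$, $p_P$ is Lipschitz with constant $C\beta$. By Rényi's representation, we may write $-\log\overline H(Z_{n-j+1,n})=\sum_{i=j}^nV_i/i$, with independent standard exponential $V_i$. Then $\mu_P$ is Lipschitz in $V_i$ with constant $C\beta(i\wedge k)/i$, and the Efron–Stein inequality gives $\operatorname{Var}\mu_P\le C\beta^2k$.

For small $\beta$, the set $\mathcal A=\{|2\mu_P-k|\le\zeta\sqrt k\}$ therefore has probability at least $\frac9{10}$. Lemma 3, with the uniform prior on $\{P,P'\}$ and $Q$ the common law of the $Z$-sample, applies with $d$ a multiple of $\gamma(k/n)^\gamma$. For $\gamma_0=0$, this quantity is at least $\eta e^{-\eta}/\log n$, as required.

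For $\gamma_0>0$, consider also the pairs with hazard rates $(q,1-q)/(1+\gamma_0x)$, for $q=\frac12$ and $q=\frac12+\beta/\sqrt k$. They share $H$ and have $p(\cdot)\equiv q$, so Lemma 3 applies with $d$ a multiple of $k^{-1/2}$. Finally, $(k/n)^{\gamma_0}\vee k^{-1/2}\ge r_{\gamma_0}$ for every $k$, and Theorem 2 supplies the bound $r_{\nu_1}$. $\square$

## 3. Examples

We evaluate the rates in three situations. The last two are distributions from the simulation study of EFG. The upper bounds hold for the given distributions, while the lower bounds refer to the model $\mathcal P_n$ around them.

**Example 1.** *Generalized Pareto laws.*

Here $\nu_1=\nu_2=\infty$, the model has at most four parameters, and two counts give the rate $n^{-1/2}$. One count does as well when $\gamma_0<0$. For $\gamma_0\ge0$, however, it cannot improve on

$$n^{-(6\gamma_0+1)/(12\gamma_0+6)},$$

and this rate is attained if $p_0\ne\frac12$. For $\gamma_0=0$, $\frac16$ and $\frac12$, it equals $n^{-1/6}$, $n^{-1/4}$ and $n^{-1/3}$. The model is known exactly, so the loss is due entirely to reducing the indicators to one count.

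**Example 2.** *Reverse Burr$(1,8,0.5,10)$ censored by reverse Burr$(10,1,0.5,10)$.*

With $y=10-x$, the hazard rates are $4/(y(1+y^8))$ and $1/(2y(1+10y))$. After rescaling, the excesses over any fixed threshold satisfy (3) for some $A$, with $\gamma_0=-\frac29$, $p_0=\frac89$, $\nu_1=\frac{16}9$ and $\nu_2=\frac29$. The bias condition (14) of EFG requires $k=O(n^{4/13})$ for this pair. We obtain the following exponents.

| Method | Exponent of the rate |
|---|---|
| Best rate under Theorem 1 of EFG | $2/13\approx0.15$ |
| One count, optimal | $32/117\approx0.27$ |
| Two counts or all indicators, optimal | $16/41\approx0.39$ |

Thus a better numerator in (1) gains a power of $n$, and a further power is out of reach for every numerator.

**Example 3.** *Logistic censored by logistic.*

Let $1-F(x)=1-G(x)=2/(1+e^x)$ for $x>0$. Both hazard rates equal $1-1/(1+e^x)$. After multiplying the data by 2, (3) holds with $\gamma_0=0$, $p_0=\frac12$, $A=1$ and $\nu_1=\nu_2=\frac12$.

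At this particular pair, the adapted maximum likelihood estimator of EFG converges at rate $n^{-1/4}$. Two counts achieve that rate uniformly over $\mathcal P_n$. No one-count estimator does better than $n^{-1/12}$ uniformly. With a non-random $k$, none improves on the order $1/\log n$, which the constant estimator 0 already achieves.
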